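# Efficient Exact Leave-One-Out Error for Convex Linear Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leave-one-out error of a classifier trained on $n$ examples is defined through $n$ refits. We ask how much of this work is necessary when $d$ classifiers are combined linearly by minimizing the hinge, logistic or exponential loss with a ridge penalty. This includes linear support vector machines (SVMs) and logistic regression. We show that for independent examples from an *arbitrary* distribution, about $d^{3/2}\sqrt n$ refits determine the leave-one-out error *exactly*. The bound holds in expectation for a Poisson sample size, and depends only logarithmically on the regularization and on a precision parameter. For the SVM we obtain a deterministic algorithm with expected time $n^{3/2}$, up to logarithms and factors polynomial in the dimension and bit length. For a pair of classifiers the time is nearly linear. Under the Orthogonal Vectors conjecture the exponent $3/2$ is optimal, and without independence the optimal exponent is $2$.

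## 1 Introduction

A standard way to combine classifiers is to fit a weighted sum of their outputs, and a standard way to assess the result is its leave-one-out error. Boyarshinov and Magdon-Ismail [3] showed that when two classifiers are combined so as to minimize the weight of the mistakes, the fit and its assessment can both be computed in $O(n^2\log n)$ time. In practice the mistakes are usually replaced by a convex loss. The fit then takes nearly linear time, and the assessment becomes the bottleneck. Our aim is to determine its cost.

We begin with notation. The training set is $\mathcal D=\{\mathbf z_i,y_i,W_i\}_{i=1}^N$, with labels $y_i\in\{-1,+1\}$ and weights $W_i\in(0,1]$. Given real classification functions $g_1,\dots,g_d$, let
$$\mathbf x_i=y_i\,(g_1(\mathbf z_i),\dots,g_d(\mathbf z_i)),$$
scaled so that $\|\mathbf x_i\|\le1$. An intercept is represented by a constant $g_j$ and is penalized like the other coefficients. The loss $\ell(u)$ is one of $\max(0,1-u)$, $\ln(1+e^{-u})$ and $e^{-u}$, and $\ell_i=W_i\ell$.

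**Definition 1.1** *For $0<\lambda\le1$, the* boosted classifier *is $sign(\sum_j w^*_jg_j)$, where $\mathbf w^*$ minimizes*
$$F(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\sum_{i=1}^N\ell_i(\mathbf x_i\cdot\mathbf w).$$
*The* margin *of example $i$ is $m_i=\mathbf x_i\cdot\mathbf w^*$.*

**Definition 1.2** *Let $F^{(i)}$ be $F$ without its $i$th loss term. Computing its minimizer $\mathbf w^{(i)}$ is a* refit. *Example $i$ is a* leave-one-out mistake *if $\mathbf x_i\cdot\mathbf w^{(i)}\le0$. The leave-one-out error $\mathcal E_{loo}$ is the total weight of these mistakes, divided by $N$.*

A *sample of mean size $n$* consists of $N$ independent examples from one distribution, where $N$ is Poisson with mean $n\ge1$.

**Our Contribution.** We give an algorithm that settles most examples from the single fit $\mathbf w^*$ and refits the others. Its correctness does not depend on how the data were generated. Independence is used only to count the refits.

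**Theorem 1.3** *For each of the three losses and each $\varepsilon\in(0,1]$, there is a randomized algorithm that, on every training set, finds the exact set of leave-one-out mistakes with probability at least $1-1/N$. It uses one fit, $poly(d,\log\frac{2N}{\lambda\varepsilon})$ evaluations of $F$, one refit for each example with $0<m_i<\varepsilon$, and some further refits. On a sample of mean size $n$ from any distribution, the expected number of further refits is*
$$O\Big(d^{3/2}\sqrt n\,\log^2\frac{2}{\lambda\varepsilon}\Big).$$

Since $\varepsilon$ appears only in a logarithm, it can be taken very small. For logistic regression with $W_i\|\mathbf x_i\|^2\ge\rho$, we obtain $O(d^{3/2}\sqrt n\log^2\frac{2n}{\lambda\rho})$ refits in all. For the SVM, that is, the hinge loss, we count bit operations. An instance is *$L$-bit* if $\lambda$, the weights and the coordinates of the $\mathbf x_i$ are multiples of $2^{-L}$.

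**Theorem 1.4** *A deterministic algorithm computes $\mathcal E_{loo}$ exactly for every $L$-bit SVM instance. On a sample of mean size $n$ from any distribution, its expected time is $n^{3/2}\,poly(d,L,\log n)$. For a pair of classifiers with an intercept, the expected time can be reduced to $n\,poly(L,\log n)$.*

The *Orthogonal Vectors* (OV) problem is to decide, given two sets of $M$ vectors in $\{0,1\}^k$, whether a vector of the first is orthogonal to a vector of the second. We use the moderate-dimension OV conjecture [6]: for no $\delta>0$ does a randomized algorithm solve this problem in time $M^{2-\delta}poly(k)$.

**Theorem 1.5** *Assume the OV conjecture and let $\delta>0$. Even with unit weights, no algorithm with success probability $0.9$ computes $\mathcal E_{loo}$ for the SVM*

*(i) in time $N^{2-\delta}poly(d,L)$ on all training sets; or*

*(ii) in expected time $n^{3/2-\delta}poly(d,L)$ on samples of mean size $n$ from all distributions.*

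Thus leave-one-out for the SVM costs essentially $n$ fits in the worst case and $\sqrt n$ fits on independent data.

**Interpreting the Sampling Model.** We assume no density, margin condition or noise model. The distribution may have atoms and may depend on $n$. In particular, the bounds apply to a Poisson bootstrap resample of any fixed data set.

A Poisson variable takes each integer value in $[n-\sqrt n,n]$ with probability $\Omega(1/\sqrt n)$. Our upper bounds therefore hold on average over these sample sizes. Someone with exactly $n$ examples obtains them by discarding a uniformly random number of examples between $0$ and $\sqrt n$. We do not prove them for each individual sample size.

**Paper Outline.** After reviewing earlier work, we present and analyze the algorithm in Section 2. Section 3 contains the lower bounds, and Section 4 lists what remains open.

**Related Work.**

For the SVM, only support vectors need a refit, but when the classes overlap these can be a constant fraction of the data. Decremental training [4] speeds up the individual refits. The bounds of Jaakkola and Haussler [10], Joachims [11], and Vapnik and Chapelle [19] certify that some examples are not mistakes.

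Closest to our algorithm is that of Suzuki et al. [18], who bound $\mathbf x_i\cdot\mathbf w^{(i)}$ from the full fit and refit only when the bound leaves the sign open. We follow this scheme with a different bound. To our knowledge, no earlier exact method is guaranteed to use $o(n)$ refits for all distributions.

Approximate leave-one-out formulas [8, 20] are fast, but their accuracy requires regularity assumptions. The method of [12] applies to incremental learners. Backurs, Indyk and Schmidt [1] proved quadratic lower bounds for *training* kernel machines. Ours concern linear machines, whose training is nearly linear in $N$ [2].

Our analysis builds on an argument of Kearns and Ron [13]. If leaving an example out can only hurt it, then uniform convergence bounds the total harm, up to a term comparing sample sizes $n-1$ and $n$. The Poisson size removes that term. Their argument counts the examples whose prediction changes, but does not help to find them. We apply it to Gibbs distributions at many temperatures, using the leave-one-out reweighting identity of Bayesian statistics [7], and so count every example that our test fails to settle.

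We use the following known results.

**Fact 1.6 ([5, 14])** *For $N$ independent points with law $P$ on $\mathbb R^d$, the expected supremum over halfspaces $H$ of $|\#\{i:\mathbf x_i\in H\}-NP(H)|$ is $O(\sqrt{Nd})$. For a sample of mean size $n$ and $f\ge0$, Mecke's formula gives*
$$\mathbb E\sum_{\zeta\in\mathcal D}f(\zeta,\mathcal D\setminus\zeta)=n\,\mathbb Ef(\zeta',\mathcal D),$$
*where $\zeta'$ is a fresh example.*

**Fact 1.7 ([15, 16])** *If $U$ is a nonzero linear function of a vector with a log-concave density, then $\Pr(U>\mathbb EU)\ge1/e$ and $\sqrt{\mathrm{Var}\,U}=O(\mathbb E|U-\mathbb EU|)$.*

*Suppose a convex function $f$ is given with its minimizer, and $\{f\le\min f+d+1\}$ lies between balls of known radii $\rho_1<\rho_2$ about that point. Let $\Sigma$ be the covariance of the density proportional to $e^{-f}$. With probability $1-\delta$, a matrix $\hat\Sigma$ with $\Sigma\preceq\hat\Sigma\preceq2\Sigma$ can be found from $poly(d,\log\frac{\rho_2}{\rho_1},\log\frac1\delta)$ evaluations of $f$.*

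**Fact 1.8 ([9])** *The ellipsoid method performs the following tasks with a number of oracle calls and bit operations polynomial in the dimension and the encoding lengths.*

*(a) Minimize a convex function over a ball to a given accuracy.*

*(b) Write a point of a rational polytope, given by a linear optimization oracle, as a convex combination of vertices.*

*(c) Given a separation oracle and inner and outer radii for a convex body $K$, find an ellipsoid containing $K$ whose concentric copy, shrunk by a factor $(d+1)\sqrt d$, lies in $K$.*

**Fact 1.9 ([17])** *After $O(N\log N)$ preprocessing of $N$ weighted points in the plane, the total weight in a query halfplane can be found in $\sqrt N\log^{O(1)}N$ operations.*

## 2 Leave-One-Out Error from Few Refits

In this section we prove Theorems 1.3 and 1.4. By optimality of $\mathbf w^*$, there are *multipliers* $\alpha_i\in-\partial\ell_i(m_i)$ with $\lambda\mathbf w^*=\sum_i\alpha_i\mathbf x_i$. We regard them as part of the fit.

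For the hinge loss, call example $i$ *fractional* if $0<\alpha_i<W_i$. If the fractional $\mathbf x_i$ are linearly dependent, we can move their multipliers along a dependence until one reaches a bound. We therefore assume that they are independent, so there are at most $d$ of them. For the other losses no example is fractional.

By convexity, the remainder $r_i(u)=\ell_i(u)-\ell_i(m_i)+\alpha_i(u-m_i)$ is nonnegative. Summing gives
$$F(\mathbf w)-F(\mathbf w^*)=\frac\lambda2\|\mathbf w-\mathbf w^*\|^2+\sum_ir_i(\mathbf x_i\cdot\mathbf w).\tag{1}$$

As in [3], we sort the examples into three types. Ours are defined by what the algorithm knows.

**Type I** The example is certified not to be a leave-one-out mistake.

**Type II** The example is certified to be a leave-one-out mistake.

**Type III** The example is refitted.

Our first two certificates are familiar [10, 11, 18].

**Lemma 2.1** *If $m_i\le0$, then $i$ is a leave-one-out mistake. If $\alpha_i<\lambda m_i$, it is not.*

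**Proof:** Adding $F(\mathbf w^*)\le F(\mathbf w^{(i)})$ and $F^{(i)}(\mathbf w^{(i)})\le F^{(i)}(\mathbf w^*)$ gives $\ell(m_i)\le\ell(\mathbf x_i\cdot\mathbf w^{(i)})$. Since $\ell$ is nonincreasing and $\ell(u)<\ell(0)$ for $u>0$, the first claim follows.

For the second, $\alpha_i\mathbf x_i$ is a subgradient of the $\lambda$-strongly convex function $F^{(i)}$ at $\mathbf w^*$. Hence $\|\mathbf w^{(i)}-\mathbf w^*\|\le\alpha_i/\lambda<m_i$. ■

**Definition 2.2** *Example $i$ is* open *if it is not fractional, $m_i\ge\varepsilon$ and $\alpha_i\ge\lambda m_i$. Its* step *is $\Delta_i=\min(m_i,1)$. Its* level *$t_i$ is the power of two in $[3\alpha_i\Delta_i,\,6\alpha_i\Delta_i)$.*

Put $J=\ln\frac2{\lambda\varepsilon}$. An open example has $\lambda\varepsilon^2\le\alpha_i\Delta_i\le1$. All levels therefore belong to a fixed set of $O(J)$ numbers, each at most $4$. If an open example has $m_i>1$, then $\lambda\le\alpha_i\le e^{-m_i}$. So all open examples satisfy $m_i\le m_{\max}:=1+\ln(1/\lambda)$.

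The third certificate uses the shape of the sublevel sets of $F$. Define
$$K_t=\{\mathbf w:F(\mathbf w)\le F(\mathbf w^*)+t\},\qquad width_t(\mathbf x)=\max_{\mathbf v,\mathbf v'\in K_t}\mathbf x\cdot(\mathbf v-\mathbf v').$$

**Lemma 2.3** *An open example with $width_{t_i}(\mathbf x_i)<\Delta_i$ is not a leave-one-out mistake.*

**Proof:** Suppose it is a mistake. Then some $\mathbf v$ on the segment from $\mathbf w^*$ to $\mathbf w^{(i)}$ has $\mathbf x_i\cdot\mathbf v=m_i-\Delta_i$. By convexity $F^{(i)}(\mathbf v)\le F^{(i)}(\mathbf w^*)$, so
$$F(\mathbf v)-F(\mathbf w^*)\le\ell_i(m_i-\Delta_i)-\ell_i(m_i)\le3\alpha_i\Delta_i\le t_i.$$
For the hinge loss, the middle inequality holds because $\alpha_i=W_i$. For the other losses, it holds because $|\ell'|$ changes by at most a factor $e$ over a unit interval. Thus $\mathbf v$ and $\mathbf w^*$ both lie in $K_{t_i}$, and the width is at least $\Delta_i$. ■

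Computing each width separately would cost as much as refitting. Instead we estimate all widths at level $t$ together. Let $T=t/(d+1)$, and let $\pi_t$ be the *Gibbs distribution*, with density proportional to $e^{-F/T}$. For $\mathbf w\sim\pi_t$, write
$$\mu_t(\mathbf x)=\mathbb E\,\mathbf x\cdot\mathbf w,\qquad\sigma_t(\mathbf x)=\mathbb E|\mathbf x\cdot\mathbf w-\mu_t(\mathbf x)|.$$
The next lemma collects two standard properties of log-concave densities in the form we need.

**Lemma 2.4** *(a) For $\mathbf v\in K_t$, $|\mathbf x\cdot\mathbf v-\mu_t(\mathbf x)|\le e^2(d+1)\sigma_t(\mathbf x)$. Consequently $width_t(\mathbf x)\le15(d+1)\sigma_t(\mathbf x)$.*

*(b) $\mathbb E_{\pi_t}F-F(\mathbf w^*)\le dT$.*

**Proof:** Subtract a constant so that $F(\mathbf w^*)=0$.

(a) Let $\mathbf w\sim\pi_t$ and $\mathbf w'=(d\mathbf w+\mathbf v)/(d+1)$. Convexity gives $F(\mathbf w')\le F(\mathbf w)+T$. The map $\mathbf w\mapsto\mathbf w'$ shrinks volume by a factor $(1+1/d)^d\le e$. So the density of $\mathbf w'$ is at most $e^2$ times that of $\pi_t$, and
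$$\frac{|\mathbf x\cdot\mathbf v-\mu_t(\mathbf x)|}{d+1}=|\mathbb E\,\mathbf x\cdot\mathbf w'-\mu_t(\mathbf x)|\le e^2\sigma_t(\mathbf x).$$

(b) For $h>0$, convexity gives $(1+h)F(\mathbf w^*+\frac{\mathbf v}{1+h})\le F(\mathbf w^*+\mathbf v)$. A change of variables then yields $\mathbb E_{\pi_t}e^{-hF/T}\ge(1+h)^{-d}$. Subtract both sides from $1$, divide by $h$, and let $h\downarrow0$. ■

**Definition 2.5** *For $\kappa\ge15$, a* $\kappa$-estimate *at level $t$ is a function $\omega_t$ such that, for all $\mathbf x$,*
$$width_t(\mathbf x)\le\omega_t(\mathbf x)\le\kappa(d+1)\sigma_t(\mathbf x).$$

This leads to the following algorithm.

1. Compute $\mathbf w^*$, the margins and the multipliers.
2. Mark the examples with $m_i\le0$ as type II, and those with $\alpha_i<\lambda m_i$ as type I.
3. For each level $t$, compute a $\kappa$-estimate $\omega_t$. Mark as type I every open example with $t_i=t$ and $\omega_t(\mathbf x_i)<\Delta_i$.
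4. Mark the remaining examples as type III and refit them.

Lemmas 2.1 and 2.3 show that the algorithm is correct. Call an open example *loose* if
$$\kappa(d+1)\,\sigma_{t_i}(\mathbf x_i)\ge\Delta_i.\tag{2}$$
Every type III example is fractional, has margin in $(0,\varepsilon)$, or is loose. The main step is to count the loose examples.

**Theorem 2.6 (Few Loose Examples)** *For a sample of mean size $n$ from any distribution, the expected number of loose examples is $O(\kappa^2d^{3/2}J^2\sqrt n)$.*

**Proof:** Fix a level $t$. We will assign each example a nonnegative influence on its own margin. We then show that the influences have a small sum, while nearly every loose example of level $t$ has a large one.

Let $\pi_t^{(i)}$ be the Gibbs distribution of $F^{(i)}$, with the same $T$. Let $G_i$ and $\tilde G_i$ be the distribution functions of $\mathbf x_i\cdot\mathbf w$ under $\pi_t$ and $\pi_t^{(i)}$ respectively. Define
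$$\varphi(u)=\frac1{\varepsilon+|u|}+\frac1{1+dist(u,[0,m_{\max}])}\qquad\text{for }|u|\le7/\sqrt\lambda,$$
and $\varphi(u)=0$ otherwise. Then $\int\varphi=O(J)$. The *influence* of example $i$ is
$$I_i=\int\varphi(u)\,\big(\tilde G_i(u)-G_i(u)\big)\,du.$$

**Lemma 2.7** *Let $U=\mathbf x_i\cdot\mathbf w$ with $\mathbf w\sim\pi_t$, and let $Y(u)=\mathbb E(\ell_i(U)-\ell_i(u))_+/T$. For every example $i$ and every $u$,*
$$\tilde G_i(u)-G_i(u)\ge(1-G_i(u))\frac{Y(u)}{1+Y(u)}.$$
*In particular $I_i\ge0$.*

**Proof:** The density of $\pi_t^{(i)}$ with respect to $\pi_t$ is proportional to $H=\exp((\ell_i(U)-\ell_i(u))/T)$. Since $\ell_i$ is nonincreasing and $e^s\ge1+s$,
$$\mathbb E[H;U\le u]\ge G_i(u)+Y(u),\qquad\mathbb E[H;U>u]\le1-G_i(u).$$
Hence $\tilde G_i(u)\ge(G_i(u)+Y(u))/(1+Y(u))$, which is the claim. □

**Lemma 2.8** $\mathbb E\sum_{i=1}^NI_i=O(J\sqrt{nd})$.

**Proof:** Let $P$ be the law of $\mathbf x_i$ and let $H_{\mathbf w,u}=\{\mathbf x:\mathbf x\cdot\mathbf w>u\}$. The distribution $\pi_t^{(i)}$ is obtained from $\mathcal D$ without example $i$ by the rule that produces $\pi_t$ from $\mathcal D$. Mecke's formula therefore gives
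$$\mathbb E\sum_i(1-\tilde G_i(u))=\mathbb E\int nP(H_{\mathbf w,u})\,\pi_t(d\mathbf w).$$
Subtracting this from $\mathbb E\sum_i(1-G_i(u))$, we find
$$\mathbb E\sum_i(\tilde G_i(u)-G_i(u))=\mathbb E\int\Big(\#\{i:\mathbf x_i\in H_{\mathbf w,u}\}-nP(H_{\mathbf w,u})\Big)\pi_t(d\mathbf w).$$
Bound the integrand by its supremum over halfspaces and condition on $N$. By Fact 1.6, the result is at most $O(\mathbb E\sqrt{Nd})+\mathbb E|N-n|=O(\sqrt{nd})$. Now integrate against $\varphi$. □

**Lemma 2.9** *On every training set, all but at most $24\kappa d$ of the loose examples of level $t$ satisfy $I_i\ge1/(1600\kappa^2(d+1))$.*

**Proof:** Let $i$ be loose of level $t$, and write $\mu,\sigma$ for $\mu_t(\mathbf x_i),\sigma_t(\mathbf x_i)$. From (2) and $t<6\alpha_i\Delta_i$,
$$\alpha_i\sigma\ge\frac T{6\kappa}.\tag{3}$$
Note also that $\mathbb E(U-\mu)_+=\mathbb E(\mu-U)_+=\sigma/2$. There are two cases.

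(i) *The right derivative of $\ell_i$ at $\mu$ exceeds $-\alpha_i/2$.* Then $r_i(u)\ge\frac{\alpha_i}2(u-\mu)_+$, so
$$\mathbb E\,r_i(U)\ge\frac{\alpha_i\sigma}4\ge\frac T{24\kappa}.$$
By (1) and Lemma 2.4(b), these expectations sum to at most $dT$. So at most $24\kappa d$ examples fall in this case.

(ii) *Otherwise*, $\ell_i$ decreases at rate at least $\alpha_i/2$ on $(-\infty,\mu]$. Let $u\in[\mu-\sigma/4,\mu]$. Then $\mathbb E(u-U)_+\ge\sigma/4$, so (3) gives $Y(u)\ge\alpha_i\sigma/(8T)\ge1/(48\kappa)$. By Fact 1.7, $1-G_i(u)\ge1/e$. Lemma 2.7 now gives
$$\tilde G_i(u)-G_i(u)\ge\frac1{49e\kappa}.\tag{4}$$

It remains to bound $\varphi(u)$ from below. By (1), Lemma 2.4(b) and $t\le4$,
$$\mathbb E|U-m_i|\le\sqrt{2dT/\lambda}\le\sqrt{8/\lambda}.$$
This quantity bounds both $|\mu-m_i|$ and $\sigma/2$. Since $m_{\max}\le2/\sqrt\lambda$, we get $|u|\le7/\sqrt\lambda$.

Use the first term of $\varphi$ when $m_i\le1$ and the second when $m_i>1$. In both cases
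$$\varphi(u)\ge\frac1{2\Delta_i+|u-m_i|}.$$
Lemma 2.4(a) with $\mathbf v=\mathbf w^*$ gives $|u-m_i|\le8(d+1)\sigma$. Together with (2), this shows $\varphi(u)\ge1/(3\kappa(d+1)\sigma)$.

Multiply by (4) and integrate over the interval of length $\sigma/4$. The integrand of $I_i$ is nonnegative elsewhere, so $I_i\ge1/(588e\kappa^2(d+1))$. □

By the three lemmas, the expected number of loose examples of level $t$ is at most
$$24\kappa d+1600\kappa^2(d+1)\cdot O(J\sqrt{nd}).$$
Summing over the $O(J)$ levels proves the theorem. ■

**Proof:** (Theorem 1.3.) We need $\kappa$-estimates with $\kappa=O(1)$. By (1), $K_t$ lies within distance $\sqrt{2t/\lambda}$ of $\mathbf w^*$. Since $F(\mathbf w^*)\le F(\mathbf 0)\le N$, the function $F$ is $O(N)$-Lipschitz on the unit ball about $\mathbf w^*$. So $K_t$ contains a ball of radius $\Omega(t/N)$ about $\mathbf w^*$.

Apply Fact 1.7 to $F/T$ at each level, with total failure probability at most $1/N$, and put
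$$\omega_t(\mathbf x)=15(d+1)\sqrt{\mathbf x^{\top}\hat\Sigma\mathbf x}.$$
By Lemma 2.4(a) and Fact 1.7, this is an $O(1)$-estimate. It costs $O(d^2)$ operations per example. A failure adds at most $1$ to the expected number of refits. Theorem 2.6 completes the proof. ■

For logistic regression, very small margins need no refit. The gradient of $F^{(i)}$ is $\frac{N+4}4$-Lipschitz and equals $\alpha_i\mathbf x_i$ at $\mathbf w^*$. Co-coercivity of the gradient gives
$$m_i-\mathbf x_i\cdot\mathbf w^{(i)}\ge\frac{4\alpha_i\|\mathbf x_i\|^2}{N+4}.$$
When $m_i\le1$ we have $\alpha_i\ge W_i/4$. So if $W_i\|\mathbf x_i\|^2\ge\rho$, every example with $m_i\le\rho/(N+4)$ may be marked type II. Apply Theorem 2.6 with $\varepsilon=\rho/(2n+4)$. Samples with $N>2n$ contribute $O(1)$ to the expectation, and we obtain the bound stated in the introduction.

### 2.1 Running Time for the Support Vector Machine

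**Proof:** (Theorem 1.4.) Let $\Gamma$ be the Gram matrix of the fractional examples. These have margin $1$, so their multipliers solve a linear system with matrix $\Gamma$. By Cramer's rule, the coordinates of $\lambda\det(\Gamma)\,\mathbf w^*$ are multiples of $2^{-O(dL)}$. The same is true of $\lambda\det\Gamma$, which lies in $(0,1]$. It follows that every positive margin is at least some $\varepsilon=2^{-O(dL)}$, and we use this $\varepsilon$.

It also follows that the coordinates of $\mathbf w^*$ have $O(dL)$-bit denominators. By Fact 1.8(a), strong convexity and continued fraction rounding, an exact fit or refit takes $poly(d,L,\log N)$ evaluations of the objective and a subgradient. Each evaluation costs $O(Nd)$ arithmetic operations.

To obtain the multipliers, note that $\lambda\mathbf w^*-\sum_{m_i<1}W_i\mathbf x_i$ lies in the zonotope $\sum_{m_i=1}[\mathbf 0,W_i\mathbf x_i]$. Linear optimization over this zonotope takes one pass over the data. Fact 1.8(b) thus provides multipliers. At most $N$ eliminations, each on at most $d+1$ vectors, then make the fractional examples independent.

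For $\omega_t(\mathbf x)$, take the width in direction $\mathbf x$ of the ellipsoid that Fact 1.8(c) finds for $K_t$. By Lemma 2.4(a), this is a $\kappa$-estimate with $\kappa=15(d+1)\sqrt d$. The algorithm is now deterministic. By Theorem 2.6 it makes $\sqrt n\,poly(d,L)$ refits in expectation. The Poisson tail $N>2n$ is negligible, so the first time bound follows.

For a pair of classifiers with an intercept, evaluating $F$ and a subgradient amounts to summing $W_j$ and $W_j\mathbf x_j$ over the examples with $\mathbf x_j\cdot\mathbf w<1$. Within each class, these are the examples in a halfplane of the two-dimensional feature space. Removing the $i$th term gives $F^{(i)}$. By Fact 1.9, each refit then costs $\sqrt N\,poly(L,\log N)$, and the second bound follows. ■

## 3 Lower Bounds

We now prove Theorem 1.5. We work with $\lambda=1$, unit weights and examples of any length. Multiplying the examples by a small power of two, and $\lambda$ by its square, restores $\|\mathbf x_i\|\le1$ without changing any margin.

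The first lemma says that an SVM can compute the Euclidean projection onto any polyhedron, regardless of how often each constraint is repeated.

**Lemma 3.1** *Let $\mathcal P=\{\mathbf v\in\mathbb R^D:\mathbf c_j\cdot\mathbf v\ge\beta_j\text{ for all }j\}$ be nonempty, and let $\mathbf q_1,\mathbf q_2,\dots$ be at most $2^B$ vectors. Suppose that all entries are dyadic numbers of at most $B$ bits. There is an $\eta=2^{-poly(D,B)}$, depending only on $D$ and $B$, with the following property.*

*Form a training set in $\mathbb R^{1+D}$ from the* queries *$(0,\eta\mathbf q_i)$ and at least two copies of each of the* walls *$(1,\mathbf 0)$ and $(1-\eta\beta_j,\mathbf c_j)$. Then every wall has leave-one-out margin at least $1$, and query $i$ has leave-one-out margin*
$$\eta^2\,\mathbf q_i\cdot proj_{\mathcal P}\Big(\sum_{i'\ne i}\mathbf q_{i'}\Big)<1.$$

**Proof:** Leave out any one example, so that a copy of every wall remains. Let $\boldsymbol\xi$ be the sum of the remaining $\mathbf q_i$. Its projection is $\mathbf v=\boldsymbol\xi+\sum_j\nu_j\mathbf c_j$, where $\nu\ge0$ is supported on linearly independent tight constraints. By Cramer's rule, $\|\nu\|_1$ and $\|\mathbf v\|$ are at most $2^{poly(D,B)}$. Choose $\eta$ so that
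$$2\eta\|\nu\|_1\le1,\qquad\eta|\beta_j|\le1,\qquad\eta^2|\mathbf q_i\cdot\mathbf v|<1.$$

Let $\mathbf w=(1,\eta\mathbf v)$. The queries have margin below $1$, the wall $(1,\mathbf 0)$ has margin $1$, and wall $j$ has margin $1+\eta(\mathbf c_j\cdot\mathbf v-\beta_j)\ge1$.

Give multiplier $1$ to each remaining query and $\eta\nu_j$ to one copy of wall $j$. Give $1-\sum_j\eta\nu_j(1-\eta\beta_j)\in[0,1]$ to one copy of $(1,\mathbf 0)$, and $0$ to all other copies. These multipliers are consistent with the margins, and the corresponding combination of the examples is $\mathbf w$. So $\mathbf w$ is optimal. ■

Let $\mathcal A,\mathcal B\subseteq\{0,1\}^k$ be an OV instance with $M$ vectors in each set. We may assume that $\mathbf 0\notin\mathcal B$ and that $M$ is large. We may also assume $k\le\sqrt M$, since otherwise exhaustive search takes time $poly(k)$.

**Proof:** (Theorem 1.5(i).) Let $\mathcal P\subseteq\mathbb R^{1+2k}$ be given by $v_0=1$ and $(0,\mathbf 0,\mathbf b)\cdot\mathbf v\ge1$ for $\mathbf b\in\mathcal B$. For each $\mathbf a\in\mathcal A$ take the query $\mathbf q_{\mathbf a}=(-\frac12,\mathbf a,\mathbf 1-\mathbf a)$. Add one more query that makes the sum of all queries $(\frac12,\mathbf 1,\mathbf 1)$.

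Leaving out $\mathbf q_{\mathbf a}$ gives the sum $\boldsymbol\xi=(1,\mathbf 1-\mathbf a,\mathbf a)$. If $\mathbf a$ has no orthogonal partner, then $\boldsymbol\xi\in\mathcal P$ and $\mathbf q_{\mathbf a}\cdot\boldsymbol\xi=-\frac12$, so this query is a mistake.

If $\mathbf a\cdot\mathbf b=0$ for some $\mathbf b\in\mathcal B$, then $\mathbf b\le\mathbf 1-\mathbf a$ coordinatewise. The projection $\mathbf v$ of $\boldsymbol\xi$ is nonnegative and satisfies the constraint of $\mathbf b$. Hence $\mathbf q_{\mathbf a}\cdot\mathbf v\ge\frac12$, and the query is not a mistake.

One refit settles the extra query. So $\mathcal E_{loo}$ reveals how many vectors of $\mathcal A$ have a partner. Since $N=O(M)$ and $d,L\le poly(k,\log M)$, the claim follows. ■

This construction does not survive sampling, because the sum of the queries would fluctuate by about $\sqrt n$. To remove the fluctuation, we make the SVM reduce that sum modulo $2$ and use the result as an index into $\mathcal A$.

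Put $r=\lceil\frac12\log_2M\rceil$, $n=4\lceil M\ln^8M\rceil$ and $R=\lceil\sqrt n\ln n\rceil$. Let $\mathcal J$ be the set of integers within $R$ of $n/4$. Split $\mathcal A$ into $O(\sqrt M)$ blocks of $2^r$ vectors, allowing repetitions. Fix one block, and index it as $\mathbf a(\mathbf h)$ for $\mathbf h\in\{0,1\}^r$.

Let $\psi_j(s,u)=u-2js+j^2$. This function is affine and equals $(s-j)^2$ when $u=s^2$. Consider vectors $\mathbf v=(v_0,\mathbf s,\mathbf u,\mathbf p,\mathbf f,o)$ with $\mathbf s,\mathbf u,\mathbf p\in\mathbb R^r$ and $\mathbf f\in\mathbb R^k$, so that $D=3r+k+2$. Let $\Pi$ be the polyhedron given by $v_0=1$, $o\ge0$ and
$$
\begin{aligned}
&|s_l-j|\le\psi_j(s_l,u_l),\quad|p_l-(j\bmod2)|\le\psi_j(s_l,u_l)&&(l\le r,\ j\in\mathcal J),\\
&\|\mathbf f-\mathbf a(\mathbf h)\|_\infty\le\textstyle\sum_l(1-2h_l)(p_l-h_l)&&(\mathbf h\in\{0,1\}^r),\\
&o\ge1-\mathbf b\cdot\mathbf f&&(\mathbf b\in\mathcal B).
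\end{aligned}
$$

For $\boldsymbol\tau\in\mathcal J^r$, define $\mathbf v(\boldsymbol\tau)$ by
$$v_0=1,\quad s_l=\tau_l,\quad u_l=\tau_l^2,\quad\mathbf p=\boldsymbol\tau\bmod2,\quad\mathbf f=\mathbf a(\mathbf p),\quad o=o(\boldsymbol\tau).$$
Here $o(\boldsymbol\tau)$ is $1$ if $\mathbf a(\mathbf p)$ has an orthogonal partner in $\mathcal B$, and $0$ otherwise. Substitution shows that $\mathbf v(\boldsymbol\tau)\in\Pi$.

**Lemma 3.2** *Let $\Psi(\mathbf v)=\sum_l\psi_{\tau_l}(s_l,u_l)$, $\theta'\in[\frac1{32k},\frac1{4k}]$ and $0<\gamma\le1/(64kDn^3)$. Then $\mathbf v(\boldsymbol\tau)$ is the unique minimizer over $\Pi$ of $\Psi(\mathbf v)+\theta'o+\frac\gamma2\|\mathbf v\|^2$.*

**Proof:** Let $\mathbf v\in\Pi$, $\Psi=\Psi(\mathbf v)$ and $\bar o=o-o(\boldsymbol\tau)$. The constraints with $j=\tau_l$ show that each term of $\Psi$ is nonnegative. They also show that $\mathbf s$ and $\mathbf p$ are within $\ell_1$-distance $\Psi$ of their values in $\mathbf v(\boldsymbol\tau)$. It follows that
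$$|u_l-\tau_l^2|\le3n\Psi,\qquad\|\mathbf f-\mathbf a(\boldsymbol\tau\bmod2)\|_\infty\le\Psi,\qquad\bar o\ge-k\Psi.$$
Hence $\bar o\ge|\bar o|-2k\Psi$, and
$$\Psi+\theta'\bar o\ \ge\ \frac\Psi2+\frac{|\bar o|}{32k}\ \ge\ \frac{\|\mathbf v-\mathbf v(\boldsymbol\tau)\|_\infty}{32kn}.$$
The left side is the increase in the affine part of the objective. Since $\|\mathbf v(\boldsymbol\tau)\|_1\le Dn^2$, the quadratic part decreases by at most $\gamma Dn^2\|\mathbf v-\mathbf v(\boldsymbol\tau)\|_\infty$. This is at most half of the right side. ■

**Proof:** (Theorem 1.5(ii).) Let $\gamma$ be the largest power of two allowed in Lemma 3.2, and let $\theta$ be the power of two in $(\frac1{8kn},\frac1{4kn}]$. Let $\mathbf v^0$ have ones in the $\mathbf u$-coordinates and zeros elsewhere. We apply Lemma 3.1 to $\mathcal P=\mathbf v^0+\gamma\Pi$.

For $\mathbf h\in\{0,1\}^r$ and each integer $c$ with $|c|\le rR$, define a query by
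$$\mathbf q_{\mathbf h,c}\cdot\mathbf v=2\Big(\mathbf h\cdot\big(\mathbf s-\tfrac n4v_0\mathbf 1\big)-cv_0\Big)+\theta\big(\tfrac12v_0-o\big).$$
The distribution puts half its mass uniformly on these queries and half uniformly on the walls.

There are $O(2^rrR)=O(n/\ln^2n)$ distinct queries and $O(M)$ distinct walls. Draw a sample of mean size $n$, and let $\mathbf S$ be the sum of the vectors $\mathbf h$ over its queries. By Poisson tail bounds, with probability $1-o(1)$:

- every query and every wall occurs at least twice;
- the number of queries lies in $[n/4+1,\,n]$;
- $|S_l-n/4|\le R-1$ for all $l$.

Assume this event and leave out a query $(\mathbf h,c)$. Let $\boldsymbol\xi$ be the sum of the $N'$ remaining queries, and let $\boldsymbol\tau=\mathbf S-\mathbf h\in\mathcal J^r$. For $\mathbf v\in\Pi$,
$$\tfrac12\|\mathbf v^0+\gamma\mathbf v-\boldsymbol\xi\|^2=\text{const}+\gamma\Big(\Psi(\mathbf v)+\theta N'o+\tfrac\gamma2\|\mathbf v\|^2\Big).$$
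By Lemma 3.2, the projection of $\boldsymbol\xi$ is $\mathbf v^0+\gamma\mathbf v(\boldsymbol\tau)$. Since $\mathbf q_{\mathbf h,c}\cdot\mathbf v^0=0$, the leave-one-out margin is
$$\eta^2\gamma\Big(2Z+\theta\big(\tfrac12-o(\boldsymbol\tau)\big)\Big),\qquad Z=\mathbf h\cdot\big(\boldsymbol\tau-\tfrac n4\mathbf 1\big)-c.\tag{5}$$

The integer $Z$ can be computed directly from the sample. If $Z\ne0$, it determines the sign of (5). If $Z=0$, the query is a mistake exactly when $o(\boldsymbol\tau)=1$.

For each $\mathbf h$, one admissible $c$ gives $Z=0$, and that query occurs in the sample. As $\mathbf h$ varies, $(\mathbf S-\mathbf h)\bmod2$ runs through all of $\{0,1\}^r$. So the number of mistakes exceeds the number of queries with $Z<0$ exactly when some vector of the block has an orthogonal partner.

Now suppose the algorithm in (ii) exists, and stop it at ten times its expected time bound. It decides one block with probability at least $0.8-o(1)$. Repeat $O(\log M)$ times per block and take the majority. Since $d,L\le poly(k,\log M)$, the total time is
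$$\sqrt M\cdot M^{3/2-\delta}\,poly(k,\log M),$$
contradicting the OV conjecture. ■

The saving on independent data is specific to the classification error. In the construction above, take $r=\lceil\log_2M\rceil$ and $n=4\lceil Mk\ln^8M\rceil$, and keep only the queries with $c=0$. Then $\mathcal A$ forms a single block, and the same three events hold with probability $1-o(1)$. By (5), the exact leave-one-out *hinge loss* decides the OV instance. Under the conjecture, that quantity needs essentially quadratic time even on independent data.

## 4 Discussion

We have shown that about $\sqrt n$ refits determine the leave-one-out error for the three standard convex losses, whatever the distribution. For the SVM this gives time exponent $3/2$, against $2$ in the worst case, and both exponents are optimal under the OV conjecture. For a pair of classifiers on independent data, leave-one-out costs nearly the same as training, as it does for the misclassification loss in [3].

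Several questions remain. Our upper bounds average over about $\sqrt n$ consecutive sample sizes, and we leave open the complexity at a prescribed size. Our analysis requires a penalty on every coefficient, including the intercept, although its strength enters only through a logarithm. The lower bounds are proved for the hinge loss alone.

Finally, the refit bound is informative only when $n$ exceeds roughly $d^3$. It would be useful to reduce the factor $d^{3/2}$, or to replace $d$ by an effective dimension so that the method applies to kernel machines.
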